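\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}

\title{Provably Mimicking Every State at Once in Imitation Learning,\\ with a Necessary Logarithm}
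\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider Imitation Learning (IL) from $N$ demonstrations in an episodic Markov Decision Process (MDP) with known transitions, state space $\cS$ and horizon $H$. For deterministic experts, \citet{R21} bound the expected suboptimality by $O(|\cS|H^{3/2}/N)$. They also match the expert's probability of visiting one prescribed state with bias $O(1/N)$, and ask whether a single learner can do this at all states. We show that this is impossible as stated, and possible up to logarithms. There is an MDP with $O(\log H)$ states in which every learner has worst-case bias $\Omega(\log H/N)$. In every MDP, one learner has bias $O(\log^4(NH)/N)$ at all states and times simultaneously. This bound does not depend on the number of states or actions, and the expert may be stochastic and suboptimal. The expected suboptimality is therefore $\widetilde O(\|\br\|/N)$, where $\|\br\|=\sum_{t,s}\max_a\br_t(s,a)\le|\cS|H$ is the mass of the unknown reward. In particular, the rate for reaching an unknown goal at an unknown time is $\widetilde O(1/N)$, however large the MDP is. The result is statistical: our learner is not shown to run in polynomial time.
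\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks are judged at only a few moments: a parcel must be at a door by a deadline, or a robot must finish in a certain pose. A learner who watches an expert, and receives no rewards, is not told which moments these are. It seems to have to imitate the expert everywhere, and so to pay for the size of the whole environment. We show that a learner who knows the dynamics pays only for the states that carry reward, without knowing which they are.

Consider an MDP with finite state space $\cS$, finite action space $\cA$, horizon $H$, initial distribution $\rho$ and time-dependent transitions $P$. We call a pair $x=(t,s)\in[H]\times\cS$ a \emph{node}. Let $f^\pi(x)$ be the probability that a policy $\pi$ visits $x$, and $f^\pi(x,a)$ the probability that it visits $x$ and plays $a$. For a reward function with $\br(x,a)\in[0,1]$, the \emph{value} of $\pi$ and the \emph{mass} of $\br$ are
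\[
J_\br(\pi)=\sum_{x,a}f^\pi(x,a)\br(x,a),\qquad \|\br\|=\sum_x\max_a\br(x,a).
\]
The mass is at most $|\cS|H$. It is at most $H$ if only one state is ever rewarded, and at most $1$ if only one node is. The learner knows $\rho$ and $P$, observes $N$ independent trajectories of an unknown expert $\pi^*$, and outputs a policy $\hpi$. Its \emph{suboptimality} is $J_\br(\pi^*)-J_\br(\hpi)$. Throughout, an expert is a Markov policy, possibly time-dependent and stochastic. We abbreviate $f^{\pi^*}$ to $f^*$, write $C$ for universal constants, and use $\widetilde O$ to hide logarithms.

Copying the expert's actions lets errors compound quadratically in the horizon \citep{RB10}. With unknown transitions and a deterministic expert, the minimax expected suboptimality is of order $|\cS|H^2/N$ \citep{R20}. With known transitions, \textsc{Mimic-MD} achieves $O(|\cS|H^{3/2}/N)$ \citep{R20,R21}. \citet{R21} prove that suboptimality $\Omega(H^{3/2}/N)$ must occur with constant probability in the worst case. That lower bound comes from fluctuations of both signs, so it applies neither to the expectation nor to optimal experts. For these criteria they introduce \textsc{Mimic-Mixture}, which is given one target node $x$ and guarantees
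\begin{equation}\label{eq:single}
|\E f^{\hpi}(x)-f^*(x)|\le C/N .
\end{equation}
The policy changes with the target. This leaves three questions, the first of which is the open problem that closes their paper.
\begin{enumerate}
\item[(i)] Can one learner satisfy \eqref{eq:single} at every node?
\item[(ii)] Must a $1/N$ rate pay for states and times that carry no reward?
\item[(iii)] Does such a rate require a deterministic expert?
\end{enumerate}

\subsection*{Main Contributions}
\begin{enumerate}
\item[(i)] We construct a learner whose bias is $O(\log^4(2NH)/N)$ at every node, for every expert (Theorem~\ref{thm:upper}). There is no dependence on $|\cS|$ or $|\cA|$. For deterministic experts, $N$ can be replaced by $\min\{N,|\cS|\}$ inside the logarithm.
\item[(ii)] Up to logarithms, we replace the factor $|\cS|H^{3/2}$ in \citet[Theorem 2]{R21} by the reward mass $\|\br\|$, and we remove the assumption that the expert is deterministic (Corollary~\ref{cor:value}). If the expert is optimal, the bound also holds with probability $0.99$.
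\item[(iii)] We show that the literal answer to question (i) is no: the bias must grow at least like $\log H/N$ (Theorem~\ref{thm:lower}). With $R$ rewarded nodes the lower bound is $\Omega(R\log H/N)$, even for deterministic optimal experts. The dependence on the reward mass is therefore optimal up to the power of the logarithm.
\end{enumerate}

\section{Related work}

The closest work is \citet{R21}, which builds on \citet{R20}. Besides \eqref{eq:single}, it treats optimal experts in one four-state MDP and in three-state MDPs with terminal rewards. \citet{R20} prove an $\Omega(|\cS|H/N)$ lower bound with known transitions, and an $O(|\cS|H^2\log N/N)$ upper bound for stochastic experts. The $H^{3/2}/N$ rate was later extended to function approximation \citep{S22} and to transitions learned by interaction \citep{X23}. \citet{X22} obtain the horizon-free rate $\sqrt{|\cS|/N}$ on a special class of MDPs. For deterministic experts in a class $\Pi$ and returns in $[0,1]$, \citet{F24} show that behavior cloning attains $O(\log|\Pi|/N)$. In the tabular case $\log|\Pi|=|\cS|H\log|\cA|$, even if only one node is rewarded.

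Bounds that avoid a polynomial dependence on $|\cS|$ come from restricting the reward. The feature matching method of \citet{SS07}, applied to indicators of nodes, gives the slow rate $\sqrt{\log(|\cS|H)/N}$ for one unknown rewarded node. \citet{J26} obtain $O(\log|\mathcal R|/N)$ for a finite reward class $\mathcal R$ in contextual bandits when the demonstrator is optimal; their rate degrades to $N^{-1/2}$ otherwise. Our fast rate allows stochastic transitions and suboptimal experts, and controls the bias in both directions.

Several ingredients of the proofs are borrowed. The estimator \eqref{eq:Y} is the advantage-sum estimator of \citet{Z06}. Generating a Markov chain from independent lists, one for each state, is classical \citep{B61}. The martingale inequalities follow \citet{BT08}, \citet{PKL04} and the method of \citet{Bu84}. Our uniform law uses truncated chaining \citep{O87} and sequential covers \citep{RST15}, and is applied in the manner of offset complexities \citep{LRS15}. Hitting long paths by random landmarks goes back at least to \citet{UY91}. The refinement for deterministic experts uses the sample split of \textsc{Mimic-MD}. The lower bound embeds in an MDP the Haar matrices used in discrepancy theory by \citet{K21} and \citet{LN23}.

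\section{Simultaneous bias and reductions from IL}

The following quantity is the worst case of \eqref{eq:single} over nodes, with the actions included.

\begin{definition}[Simultaneous bias]
For a learner $\hpi$ trained on $N$ trajectories of $\pi^*$, let
\[
\bias(\hpi,\pi^*)=\max_x\sum_{a\in\cA}\big|\E f^{\hpi}(x,a)-f^*(x,a)\big|.
\]
\end{definition}

The learner may output a policy with memory and internal randomness. Such a policy has the same probabilities $f^\pi(x,a)$ as a Markov policy \citep[Theorem 5.5.1]{P94}, so nothing changes if Markov outputs are required. The next result shows that the simultaneous bias controls IL for all rewards at once, and that it suffices to bound it on average over a prior.

\begin{theorem}[Reductions]\label{thm:reduce}
Fix $\rho,P,N$ and $b>0$.
\begin{enumerate}
\item[(i)] If $\bias(\hpi,\pi^*)\le b$, then $|J_\br(\pi^*)-\E J_\br(\hpi)|\le b\|\br\|$ for every $\br$. If also $\pi^*$ is optimal for $\br$, then $J_\br(\pi^*)-J_\br(\hpi)\le b\|\br\|/\delta$ with probability at least $1-\delta$.
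\item[(ii)] Suppose that for every finitely supported prior on experts, some learner has prior-average simultaneous bias at most $b$. Then one learner has $\bias(\hpi,\pi^*)\le b$ for every expert $\pi^*$.
\end{enumerate}
\end{theorem}

\section{Minimax bounds for general experts}

Our main result is the following.

\begin{theorem}\label{thm:upper}
For every finite MDP with known transitions and every $N\ge1$, there is a learner such that, for every expert $\pi^*$,
\[
\bias(\hpi,\pi^*)\le\frac{C\log^4(2NH)}{N}.
\]
There is also a learner with $\bias(\hpi,\pi^*)\le C\log^4(2H\min\{N,|\cS|\})/N$ for every deterministic expert.
\end{theorem}

Together with Theorem~\ref{thm:reduce}(i), it gives the following guarantee for IL.

\begin{corollary}\label{cor:value}
There is a learner, using no information about the reward, such that for every expert and every $\br$,
\[
|J_\br(\pi^*)-\E J_\br(\hpi)|\le\frac{C\|\br\|\log^4(2NH)}{N}.
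\]
If $\pi^*$ is optimal for $\br$, the suboptimality is at most $100$ times this bound with probability $0.99$. For the class of deterministic experts, $\log(2NH)$ can be replaced by $\log(2H\min\{N,|\cS|\})$.
\end{corollary}

Thus the same learner attains $\widetilde O(1/N)$ for one unknown rewarded node, $\widetilde O(H/N)$ for an unknown goal state rewarded at all times, $\widetilde O(|\cS|/N)$ for terminal rewards, and $\widetilde O(|\cS|H/N)$ for arbitrary rewards. The third rate extends the statistical guarantee of \citet[Corollary 1]{R21} from three states to any number. The fourth matches the lower bound of \citet{R20} up to logarithms. Optimality of the expert cannot be dropped from the statement in probability, by \citet[Theorem 3]{R21}.

When the target node is announced, \eqref{eq:single} has no logarithm. When it is not, a logarithm is necessary.

\begin{theorem}\label{thm:lower}
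Let $k,R\ge1$ be integers, and suppose that $H\ge2^k+2$, $|\cS|\ge R(3k+1)+1$, $|\cA|\ge2$ and $2N\ge R2^k$. There are $\rho$ and $P$ with the following property. For every learner there are a reward $\br$, equal to the indicator of $R$ nodes, and a deterministic expert $\pi^*$, optimal for $\br$, such that
\[
J_\br(\pi^*)-\E J_\br(\hpi)\ge\frac{Rk}{16N}.
\]
In particular, $f^*(x)-\E f^{\hpi}(x)\ge k/(16N)$ at some node $x$.
\end{theorem}

Take $R=1$, $N\ge H\ge4$ and $k=\lfloor\log_2(H-2)\rfloor$. For deterministic experts and $3k+2\le|\cS|\le\mathrm{poly}(H)$, the minimax simultaneous bias lies between $\Omega(\log H/N)$ and $O(\log^4H/N)$.

\subsection{The deadline MDP example}\label{sec:deadline}

The lower bound describes a traveler who must reach an absorbing goal by an unknown deadline $w\in\{0,\dots,2^k-1\}$. There is one rarely visited decision node for each dyadic interval $I=[u,v)\subseteq[0,2^k)$ of length at least two. At this node, action $+$ is a gamble that arrives at time $u$ or $v$ with equal probability. Action $-$ arrives at the midpoint of $I$.

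The gamble is better by $1/2$ if the deadline is in the left half of $I$, and worse by $1/2$ if it is in the right half. The actions tie if the deadline is outside $I$. Consequently, every assignment of actions is optimal for some deadline: start from $[0,2^k)$ and repeatedly pass to the half favored by the assigned action. The expert's actions can thus be independent random signs. The learner has to guess a constant fraction of them, and exactly $k$ of the signs matter. Appendix~\ref{app:lower} gives the details.

\section{Mimicking all states with no error compounding}\label{sec:construction}

By Theorem~\ref{thm:reduce}(ii), we may suppose that $\pi^*$ is drawn from a known, finitely supported prior. We first construct an essentially unbiased estimate of the expert's visitation probabilities. It need not be achievable by any policy. We then show that some policy is within $\widetilde O(1/N)$ of it in every coordinate, although the estimate itself may fluctuate by $N^{-1/2}$.

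Set
\[
K=2NH,\qquad \ell=10\log K,\qquad n=\lfloor N/5\rfloor,\qquad \epsilon=\frac1{48\ell},\qquad \Lambda=\lceil C_*\ell^4\rceil .
\]
Here $C_*$ is a sufficiently large universal constant. The constants $C$ in the lemmas and their proofs do not depend on $C_*$. We assume $n\ge\Lambda$, since otherwise the first claim of Theorem~\ref{thm:upper} follows from $\bias\le2$. An event is \emph{likely} if it fails with probability at most $CK^2e^{-\ell}=CK^{-8}$ under the joint law of the expert and the data.

\subsection{Excursions and an unbiased flow}

Add an origin $o$ at time $0$, whose only action leads to $\rho$, and a sink at time $H+1$. Let $\cD_1$ be the first $n$ trajectories, and let $m(x)$ count those that visit $x$. The \emph{heavy} nodes are
\[
\cZ=\{x:m(x)\ge\Lambda\},
\]
including $o$ and excluding the sink. The remaining nodes of the MDP are \emph{light}.

An \emph{excursion} rooted at $z\in\cZ$ is the sequence of nodes and actions from $z$ up to the next heavy node or the sink. Its last node $e$ is its \emph{exit}. Let $p_z^*$ be the law of the exit under the expert. Functions $V$ on $\cZ$ are extended by zero at the sink, and $qV=\sum_yq(y)V(y)$ for a signed measure $q$. A law on excursions is \emph{admissible} if, after any history ending in $(x,a)$, the next node has law $P(\cdot\mid x,a)$. Admissible laws form a compact convex set, and the learner can execute any of them.

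We analyze an \emph{ideal experiment}: given $(\pi^*,\cD_1)$, draw $2m(z)$ expert excursions from each $z\in\cZ$, all independently. Appendix~\ref{app:upper} shows how to read these off the remaining trajectories. Group the excursions at each root into $m(z)$ pairs, each consisting of a \emph{reference} excursion and a \emph{main} excursion. Number the pairs $i=1,\dots,T$ so that roots at later times come first. Note that $|\cZ|\le T\le n(H+1)\le K$. Pair $i$ has root $z_i$, reference exit $e_i'$ and main exit $e_i$.

Let $\cF_i$ be generated by $\cD_1$, the pairs before $i$, the $i$th reference excursion, and the first action of the $i$th main excursion. Let $Q_i$ be the conditional law of the $i$th main excursion given $\cF_i$, and let $p_i$ be its exit law. The law $Q_i$ is a posterior mixture of admissible laws, so it is admissible.

For a function $V$, reveal the rest of the main excursion one symbol at a time, and let $M_{i,j}(V)$ be the $Q_i$-conditional expectation of $V(e)$ after $j$ symbols. The steps alternate between revealing a node and revealing an action. Let $\xi_i(V)$ be the sum of the increments at action steps, and $\zeta_i(V)$ the sum at node steps. Both are linear in $V$. There are at most $H$ action steps and $H+1$ node steps. Define a signed measure $Y_i$ on $\cZ$ by
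\begin{equation}\label{eq:Y}
Y_iV=p_iV+\xi_i(V)=V(e_i)-\zeta_i(V).
\end{equation}
Transitions have the same law under every expert, so subtracting $\zeta_i$ introduces no bias. The fluctuation $\xi_i$ that remains is caused by actions, which the learner controls.

Let $Y_z$ and $p_z$ be the averages of $Y_i$ and $p_i$ over the pairs rooted at $z$. They are supported on nodes later than $z$. Let $\widehat a_z$ be the empirical distribution of the first actions of the main excursions at $z$. Our estimate of $f^*$ on $\cZ$ is the flow $\nu$ defined, forward in time, by
\begin{equation}\label{eq:nu}
\nu(y)=\one(y=o)+\sum_{z\in\cZ}\nu(z)Y_z(y).
\end{equation}

\begin{lemma}[Unbiased flow]\label{lem:flow}
There are random variables $\widetilde\nu(y)$, $y\in\cZ$, with $|\widetilde\nu(y)|\le CK^2$ and
\[
\E[\widetilde\nu(y)\widehat a_y(a)\mid\pi^*,\cD_1]=f^*(y,a)\quad\text{for all }a,
\]
such that the following event is likely: for all $y\in\cZ$, $\nu(y)=\widetilde\nu(y)$ and $|n\nu(y)-m(y)|\le\epsilon\,m(y)$.
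\end{lemma}

\subsection{Realizing the flow by a policy}

Algorithm~\ref{alg:all} projects $\nu$ onto a set of achievable flows. The constraint $Q_i'\le2Q_i$, understood pointwise, preserves the first action of each excursion. It also prevents the policy from piling up probability at light nodes.

\begin{algorithm}[htb]
\caption{\textsc{Mimic-All}, for a given prior}\label{alg:all}
\begin{algorithmic}[1]
\State Compute $m$ and $\cZ$ from $\cD_1$, and collect $2m(z)$ further excursions from each $z\in\cZ$.
\State Compute the laws $Q_i$, the estimates $Y_i$ in \eqref{eq:Y}, and the flow $\nu$ in \eqref{eq:nu}.
\State For admissible laws $Q_i'\le2Q_i$, $i\in[T]$, let $\pi[Q']$ be the following policy: on reaching $z\in\cZ$, choose uniformly an index $i$ with $z_i=z$, and execute $Q_i'$ until its exit.
\State \textbf{Return} a policy $\hpi=\pi[Q']$ that minimizes $\max_{z\in\cZ}|f^{\pi[Q']}(z)-\nu(z)|$.
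\end{algorithmic}
\end{algorithm}

By duality, the projection error is governed by value functions of rewards with $\ell_1$ norm one. The key fact is that such a function is determined, to accuracy $\gamma$, by its values at $O(1/\gamma)$ nodes. Sparsifying the reward by independent sampling would need about $1/\gamma^2$ nodes and lead to the slow rate. The saving comes from the Markov property.

\begin{lemma}[Landmarks]\label{lem:land}
Consider a Markov chain on a finite set $\cZ$ that moves strictly forward in time until it is killed. Let $w\ge0$ satisfy $\sum_zw(z)\le1$, and let $\gamma>0$. There is a set $L\subseteq\cZ$ with $|L|\le64/\gamma$ such that, from every starting node, the expected sum of $w$ over the nodes visited strictly before the first visit to $L$ is at most $\gamma$.
\end{lemma}

In a chaining argument, scale $\gamma$ then costs $\gamma\cdot\widetilde O(1/\gamma)/N$. This gives the first of the next two lemmas. Together with Lemma~\ref{lem:flow}, they yield Theorem~\ref{thm:upper}.

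\begin{lemma}[Heavy nodes]\label{lem:heavy}
It is likely that $|f^{\hpi}(z)-\nu(z)|\le C\ell^4/n$ for all $z\in\cZ$.
\end{lemma}

\begin{lemma}[Light nodes]\label{lem:light}
It is likely that $f^{\hpi}(x)+f^*(x)\le C\Lambda/n$ for all light $x$.
\end{lemma}

\section{Future work}

Two gaps remain. The optimal power of the logarithm lies between one and four, and we do not determine it. Also, our learner is obtained from a minimax argument over priors, whereas \textsc{Mimic-MD} runs in polynomial time. We do not know whether Theorem~\ref{thm:upper} can be attained efficiently.

\begin{thebibliography}{99}
\small
\bibitem[Bercu and Touati(2008)]{BT08} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18(5), 2008.
\bibitem[Billingsley(1961)]{B61} P. Billingsley. Statistical methods in Markov chains. \emph{Annals of Mathematical Statistics}, 32(1), 1961.
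\bibitem[Burkholder(1984)]{Bu84} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12(3), 1984.
\bibitem[de la Pe\~na et al.(2004)]{PKL04} V. H. de la Pe\~na, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32(3), 2004.
\bibitem[Foster et al.(2024)]{F24} D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
\bibitem[Joshi et al.(2026)]{J26} N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. In \emph{ICLR}, 2026. arXiv:2510.15464.
\bibitem[Kunisky(2021)]{K21} D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. arXiv:2111.02974, 2021.
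\bibitem[Li and Nikolov(2023)]{LN23} L. Li and A. Nikolov. On the gap between hereditary discrepancy and the determinant lower bound. arXiv:2303.08167, 2023.
\bibitem[Liang et al.(2015)]{LRS15} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Ossiander(1987)]{O87} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15(3), 1987.
\bibitem[Puterman(1994)]{P94} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rajaraman et al.(2020)]{R20} N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. In \emph{NeurIPS}, 2020.
\bibitem[Rajaraman et al.(2021)]{R21} N. Rajaraman, Y. Han, L. F. Yang, K. Ramchandran, and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
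\bibitem[Rakhlin et al.(2015)]{RST15} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
\bibitem[Ross and Bagnell(2010)]{RB10} S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.
\bibitem[Sion(1958)]{Si58} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.
\bibitem[Swamy et al.(2022)]{S22} G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, and K. Ramchandran. Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397, 2022.
\bibitem[Syed and Schapire(2007)]{SS07} U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. In \emph{NeurIPS}, 2007.
\bibitem[Ullman and Yannakakis(1991)]{UY91} J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM Journal on Computing}, 20(1), 1991.
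\bibitem[Xu et al.(2022)]{X22} T. Xu, Z. Li, Y. Yu, and Z.-Q. Luo. Understanding adversarial imitation learning in small sample regime: a stage-coupled analysis. arXiv:2208.01899, 2022.
\bibitem[Xu et al.(2023)]{X23} T. Xu, Z. Li, Y. Yu, and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. In \emph{UAI}, 2023.
\bibitem[Zinkevich et al.(2006)]{Z06} M. Zinkevich, M. Bowling, N. Bard, M. Kan, and D. Billings. Optimal unbiased estimators for evaluating agent performance. In \emph{AAAI}, 2006.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:reduce}}

For (i), bound the contribution of each node $x$ to $J_\br(\pi^*)-\E J_\br(\hpi)$ by $b\max_a\br(x,a)$ in absolute value. If the expert is optimal, the suboptimality is nonnegative and Markov's inequality applies.

For (ii), the achievable vectors $(f^\pi(x,a))_{x,a}$ form a compact convex set. There are finitely many datasets. Identify a learner with the list of its vectors, one for each dataset, averaged over any internal randomness. The learners then form a compact convex set, on which $\bias(\cdot,\pi^*)$ is convex and continuous. For a finite set $\Theta$ of experts, the minimax theorem for continuous convex-concave functions on compact convex sets \citep{Si58} gives
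\[
\min_{\hpi}\max_{\pi^*\in\Theta}\bias(\hpi,\pi^*)
=\max_{\text{priors on }\Theta}\ \min_{\hpi}\ \E_{\pi^*}\bias(\hpi,\pi^*)\le b.
\]
The closed sets $\{\hpi:\bias(\hpi,\pi^*)\le b\}$ thus have the finite intersection property. By compactness they have a common element. \qed

\subsection{Auxiliary inequalities}

All sequences below are finite.

\begin{lemma}\label{lem:mart}
\begin{enumerate}
\item[(a)] Let $X_i\in[0,b]$ be adapted, with conditional means $\beta_i$ given the past. For $\eta\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\sum_iX_i-\sum_i\beta_i\Big|\le\eta\sum_i\beta_i+\frac{bu}{\eta}.
\]
\item[(b)] Let $\Delta_j$ be martingale differences whose \emph{variation} $W=\sum_j(\Delta_j^2+\E[\Delta_j^2\mid\mathrm{past}])$ is at most $K^{10}$. Let $c_j$ be predictable, with $|c_j|\le c$ for a constant $c$. With probability at least $1-e^{-\ell}$,
\[
\Big(\sum_jc_j\Delta_j\Big)^2\le4\ell c^2(W+1/K).
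\]
\item[(c)] Let $M_j\in[-1,1]$ be a martingale, and let $\Sigma_j$ be the sum of its increments up to time $j$ over a fixed set of steps. Then $\E e^{|\Sigma_j|/4}\le4$ for all $j$, and $\Pr(\max_j|\Sigma_j|>4\ell)\le4e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $e^v\le1+v+v^2$ for $|v|\le1$, the two processes
$\exp(\pm\frac\eta b\sum(X_i-\beta_i)-\frac{\eta^2}b\sum\beta_i)$ are supermartingales. Apply Markov's inequality.

(b) Take $c=1$ and put $\Sigma=\sum_jc_j\Delta_j$. The inequality $e^{v-v^2/2}\le1+v+v^2/2$ holds for all real $v$. By iterated conditioning it gives $\E\exp(\lambda\Sigma-\lambda^2W/2)\le1$ for all $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $K$ yields
\[
\E\Big[(1+KW)^{-1/2}\exp\Big(\frac{\Sigma^2}{2(W+1/K)}\Big)\Big]\le1.
\]
Use Markov's inequality and $\log(1+K^{11})\le2\ell$.

(c) We show that $e^{\lambda\Sigma_j}(2-M_j^2)$ is a supermartingale for $\lambda=\pm1/4$. Both claims follow, since this process starts at a value at most $2$ and dominates $e^{\lambda\Sigma_j}$. Condition on the past, and put $\Delta=M_j-M_{j-1}$, $h=2-M_{j-1}^2$ and $h'=2-M_j^2$. Then $\E h'=h-\E\Delta^2$, which handles the steps outside the set. For a step in the set, use $|h'-h|\le2|\Delta|$ and $1\le h'\le2$:
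\[
\E[e^{\lambda\Delta}h']\le\E h'+\lambda\E[\Delta(h'-h)]+2\lambda^2\E\Delta^2
\le h+\big(-1+\tfrac12+\tfrac18\big)\E\Delta^2\le h.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:first}
The following event $\mathcal E_1$, determined by $(\pi^*,\cD_1)$, is likely: $nf^*(x)\le2\Lambda$ for every light $x$, and
\[
|nf^*(z)-m(z)|\le3\sqrt{\ell\,m(z)}\le m(z)/4\quad\text{for every }z\in\cZ.
\]
\end{lemma}

\begin{proof}
Condition on $\pi^*$. At most $K$ nodes have $\mu:=nf^*(x)\ge1$. For each, Bernstein's inequality gives $|m(x)-\mu|\le\sqrt{2\ell\mu}+\ell$ except with probability $2e^{-\ell}$. This implies $\mu\le2\max\{m(x),\Lambda\}$, and both claims follow for these nodes. A node with $\mu<1$ is heavy with probability at most $\mu^\Lambda/\Lambda!\le\mu e^{-\ell}$. These probabilities sum to at most $Ke^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

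We use Lemmas~\ref{lem:flow}, \ref{lem:heavy} and \ref{lem:light}, which are proved below for the ideal experiment.

\paragraph{Implementing the ideal experiment.}
Given $(\pi^*,\cD_1)$, attach to each $z\in\cZ$ an infinite list of expert excursions, all independent. Generate $4n$ trajectories by starting at $o$ and, at every heavy node, following the first unused excursion of its list. Since the expert is Markov, these are independent expert trajectories. Let the ideal data be the first $2m(z)$ entries of each list.

The learner can read the ideal data off these trajectories whenever each $z\in\cZ$ is visited at least $2m(z)$ times. On $\mathcal E_1$, the number of visits is binomial with mean at least $3m(z)$. It falls below $2m(z)$ with probability at most $e^{-m(z)/6}\le e^{-\ell}$. It is therefore likely that the ideal data are available. The learner runs Algorithm~\ref{alg:all} if they are. Otherwise, or if the data have probability zero under the prior, it returns any policy.

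\paragraph{General experts.}
Define
\[
F(x,a)=\begin{cases}\widetilde\nu(x)\widehat a_x(a),&x\text{ heavy},\\ f^*(x,a),&x\text{ light}.\end{cases}
\]
By Lemma~\ref{lem:flow}, $\E[F(x,a)\mid\pi^*]=f^*(x,a)$. Each $Q_i$, and hence each $Q_i'$, is concentrated on the observed first action. The output of Algorithm~\ref{alg:all} thus has $f^{\hpi}(z,a)=f^{\hpi}(z)\widehat a_z(a)$ at heavy nodes. By Lemmas~\ref{lem:flow}, \ref{lem:heavy} and \ref{lem:light}, the quantity
\[
\Xi=\max_x\sum_a|f^{\hpi}(x,a)-F(x,a)|
\]
is at most $C\Lambda/n$ on a likely event. It is always at most $CK^2$. Jensen's inequality gives
\[
\E_{\pi^*}\bias(\hpi,\pi^*)\le\E\,\Xi\le\frac{C\Lambda}n+CK^{-6}=O\Big(\frac{\log^4(2NH)}N\Big).
\]
The bound does not depend on the prior, so Theorem~\ref{thm:reduce}(ii) proves the first claim.

\paragraph{Deterministic experts.}
It remains to attain the bound with $\log(2|\cS|H)$. Take two batches of $n_1=\lfloor N/2\rfloor$ trajectories. The expert's action is known at every node seen in the first batch. Hence the learner knows the probability $\lambda$ that the expert ever reaches an unseen node, and the law of the first such node. Moreover,
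\[
\E\lambda\le\sum_xf^*(x)(1-f^*(x))^{n_1}\le\frac{|\cS|H}{n_1+1}.
\]
If $\lambda=0$, the learner copies the expert exactly. Otherwise, add a waiting state and form a new MDP that waits, jumps to a random node, and then follows $P$. Choose the initial distribution and the time-dependent transitions from the waiting state so that this node has the law of the expert's first unseen node, given that there is one.

The second batch contains $N'\sim\mathrm{Bin}(n_1,\lambda)$ trajectories that reach an unseen node. Given the first batch and $N'$, their suffixes are independent expert trajectories in the new MDP. Apply the first claim to them, using any policy if $N'=0$. The bias in the new MDP is at most $C\phi(N'+1)/(N'+1)$, where $\phi(u)=\log^4(e^3+2Hu)$.

In the original MDP, play the known actions until the first unseen node, and follow the learned policy from then on. Visits before that node agree in law with the expert's, and later visits are those of the new MDP scaled by $\lambda$. Let $N''\sim\mathrm{Bin}(n_1+1,\lambda)$ given $\lambda$. The identity $\binom{n_1}{j}/(j+1)=\binom{n_1+1}{j+1}/(n_1+1)$ gives
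\[
\bias(\hpi,\pi^*)\le C\,\E\frac{\lambda\,\phi(N'+1)}{N'+1}\le\frac{C\,\E\phi(N'')}{n_1+1}\le\frac{C\phi(|\cS|H)}{n_1+1}.
\]
The last step holds because $\phi$ is concave and increasing on $[0,\infty)$ and $\E N''\le|\cS|H$. This is $O(\log^4(2|\cS|H)/N)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Transitions.}
There is a reservoir state, where the process starts, and there are $R$ copies of the following gadget. The gadget has an absorbing goal $\mathsf g$ and states $\mathsf d_j,\mathsf m_j,\mathsf e_j$ for $j\in[k]$. A dyadic interval $I=[u,v)\subseteq[0,2^k)$ of length $2^j$, with midpoint $c$, has decision node $(u+2,\mathsf d_j)$. At this node:
\begin{itemize}
\item action $+$ leads to $\mathsf g$ or to $\mathsf e_j$ with equal probability, and in the second case the process waits at $\mathsf e_j$ and enters $\mathsf g$ at time $v+3$;
\item action $-$ leads to $\mathsf m_j$, where the process waits and enters $\mathsf g$ at time $c+3$.
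\end{itemize}
Intervals of equal length use their waiting states at disjoint times, so the transitions are well defined. Further actions duplicate $-$, and actions have no effect at other nodes. Choose the time-dependent transitions from the reservoir so that every decision node is reached with probability $q=1/(2N)$. This is possible because $R(2^k-1)q<1$. A trajectory visits at most one decision node.

For $w\in\{0,\dots,2^k-1\}$, the probability of visiting $(w+3,\mathsf g)$ after action $+$, minus that after action $-$, is
\begin{equation}\label{eq:haar}
\tfrac12\one(w\ge u)+\tfrac12\one(w\ge v)-\one(w\ge c)=\tfrac12\one(u\le w<c)-\tfrac12\one(c\le w<v).
\end{equation}

\paragraph{Expert and reward.}
Draw independent uniform signs $\sigma_I$ in every gadget, and let the expert play $\sigma_I$ at the decision node of $I$. In each gadget, start from $[0,2^k)$ and pass to the left half of the current interval $I$ if $\sigma_I=+$, and to the right half otherwise. This ends at a single integer $w$. Give reward one to the node $(w+3,\mathsf g)$ of that gadget, and zero to its other nodes and to the reservoir. By \eqref{eq:haar}, the expert is optimal, and the gadget's contribution to the suboptimality is
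\[
\frac q2\sum_I\one(w\in I)\,\hpi(-\sigma_I\mid I).
\]

\paragraph{The learner's error.}
Fix $I$. The event $w\in I$ depends only on the signs of the intervals that strictly contain $I$. Whatever the signs are, the decision node of $I$ is absent from the data with probability $(1-q)^N\ge1/2$. On that event the law of the data does not depend on $\sigma_I$. Averaging over $\sigma_I$ with the other signs fixed gives
\[
\E[\one(w\in I)\,\hpi(-\sigma_I\mid I)]\ge\tfrac14\Pr(w\in I).
\]
Exactly $k$ intervals contain $w$. The expected suboptimality, averaged over the signs, is thus at least $R\cdot\frac q2\cdot\frac k4=Rk/(16N)$. Some choice of signs attains this bound. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

Fix $y\in\cZ$ and put $B=\sqrt{m(y)/\ell}\ge2$. Let $\clip_B$ denote projection onto $[-B,B]$. Define, backward in time,
\[
\overline V(z)=\one(z=y)+Y_zV,\qquad V(z)=\clip_B\overline V(z).
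\]
If no value is clipped, then $V(o)=\nu(y)$: both equal the $(o,y)$ entry of $(I-Y)^{-1}$, where $Y$ is the nilpotent matrix with rows $Y_z$. The values of $V$ at nodes later than $z_i$ are determined by $\cD_1$ and the pairs before $i$. Put
\[
\delta_z=(Y_z-p_z^*)V,\qquad \alpha_i=V(e_i)-p^*_{z_i}V,\qquad
\widetilde\nu(y)=f^*(y)+\sum_{z\in\cZ}f^*(z)\delta_z.
\]
By \eqref{eq:Y},
\begin{equation}\label{eq:delta}
m(z)\delta_z=\sum_{i:z_i=z}\big(\alpha_i-\zeta_i(V)\big).
\end{equation}

\paragraph{Step 1: unbiasedness.}
Given $(\pi^*,\cD_1)$, the $\alpha_i$ are martingale differences when the data are revealed pair by pair. The node-step increments that make up the $\zeta_i(V)$ are martingale differences when the data are revealed symbol by symbol. Indeed, the next node has law $P(\cdot\mid x,a)$ whether or not we condition on $\pi^*$.

The function $V$ vanishes after the time of $y$, so $\delta_z=0$ unless $z$ is strictly earlier than $y$. The pairs at such $z$ are revealed after those at $y$. Hence $\E[\delta_z\widehat a_y(a)\mid\pi^*,\cD_1]=0$ for all $z$. Since $\widehat a_y(a)$ has conditional mean $\pi^*(a\mid y)$, the identity in the lemma follows. Also, $|\delta_z|\le2B(H+2)$ and $\sum_zf^*(z)\le H+1$, so $|\widetilde\nu(y)|\le CK^2$.

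In the remaining steps we work on $\mathcal E_1$ and apply Lemma~\ref{lem:mart}(a), with $\eta=1/2$ and $u=\ell$, and Lemma~\ref{lem:mart}(b). There are $O(K)$ applications for each $y$, and all variations are at most $CK^2\le K^{10}$. It is thus likely that all the resulting inequalities hold for all $y$. We repeatedly use $\ell B^2=m(y)$.

\paragraph{Step 2: comparing the variation with the expert's variance.}
Define
\[
\cV=\sum_zm(z)\Var_{p_z^*}(V),\qquad U=\sum_i\big(V(e_i)-V(e_i')\big)^2.
\]
Let $\Delta_{i,j}$ be the increments of $M_{i,j}=M_{i,j}(V)$. When we do \emph{not} condition on $\pi^*$, all of them are martingale differences, by the definition of $Q_i$. Let $W_\Delta$ be their total variation in the sense of Lemma~\ref{lem:mart}(b). Since $\Delta_{i,j}^2\le4B^2$, Lemma~\ref{lem:mart}(a) gives
\[
W_\Delta\le3\sum_{i,j}\Delta_{i,j}^2+Cm(y).
\]
Expanding $(M_{i,j}-V(e_i'))^2$ along each excursion and applying Lemma~\ref{lem:mart}(b) gives
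\[
\sum_{i,j}\Delta_{i,j}^2\le U-2\sum_{i,j}\big(M_{i,j-1}-V(e_i')\big)\Delta_{i,j}\le U+C\sqrt{m(y)(W_\Delta+1)}.
\]
The coefficients are predictable because the reference excursion is revealed first. The two displays imply $W_\Delta\le C(U+m(y))$.

Now condition on $\pi^*$. Given the earlier pairs, $\alpha_i^2$ has mean $\Var_{p^*_{z_i}}(V)$, and the $i$th term of $U$ has twice this mean. By Lemma~\ref{lem:mart}(a), $U+\sum_i\alpha_i^2\le C(\cV+m(y))$. Let $W$ be the sum of the variations of the two martingales in Step 1. A node-step increment has the same conditional variance with or without $\pi^*$, so the second martingale has variation at most $W_\Delta$. Therefore
\begin{equation}\label{eq:WV}
W\le C(\cV+m(y)).
\end{equation}

\paragraph{Step 3: bounds on the errors $\delta_z$.}
Let $G(x,z)$ be the probability that the expert, started at $x$, visits $z$, with $G(x,x)=1$. Apply Lemma~\ref{lem:mart}(b) to both martingales in \eqref{eq:delta}. Use in turn the coefficients $nf^*(z)/m(z)$, $nf^*(z)(p_z^*V)/m(z)$ and $G(x,z)/m(z)$. They are predictable given $(\pi^*,\cD_1)$, and bounded by $2$, $2B$ and $1/\Lambda$. We obtain
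\begin{align}
\Big|\sum_znf^*(z)\delta_z\Big|&\le C\sqrt{\ell(W+1)},\label{eq:d1}\\
\Big|\sum_znf^*(z)(p_z^*V)\delta_z\Big|&\le C\sqrt{m(y)(W+1)},\label{eq:d2}\\
\Big|\sum_zG(x,z)\delta_z\Big|&\le\frac C\Lambda\sqrt{\ell(W+1)}\qquad\text{for all }x\in\cZ.\label{eq:d3}
\end{align}
Applying the same inequality only to the increments rooted at $z$ gives $m(z)^2\delta_z^2\le C\ell(W_z+1/K)$, where $W_z$ is their contribution to $W$. Hence
\begin{equation}\label{eq:d4}
\sum_zm(z)\delta_z^2\le\frac{C\ell}\Lambda(W+1).
\end{equation}

\paragraph{Step 4: the variances telescope.}
Conservation of the expert's flow gives $\sum_zf^*(z)p_z^*(V^2)\le\sum_zf^*(z)V(z)^2$. Since $Y_yV=0$, we have $V(z)^2\le\one(z=y)+(p_z^*V+\delta_z)^2$. Subtracting $\sum_zf^*(z)(p_z^*V)^2$,
\[
\sum_zf^*(z)\Var_{p_z^*}(V)\le f^*(y)+\sum_zf^*(z)\big(2(p_z^*V)\delta_z+\delta_z^2\big).
\]
Multiply by $n$, and use $\mathcal E_1$, \eqref{eq:WV}, \eqref{eq:d2} and \eqref{eq:d4}:
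\[
W\le C\Big(m(y)+\sqrt{m(y)(W+1)}+\frac\ell\Lambda(W+1)\Big).
\]
For large $C_*$ this implies $W\le Cm(y)$.

\paragraph{Step 5: no value is clipped.}
The right side of \eqref{eq:d3} is now at most $CB\ell/\Lambda\le B/2$. Suppose that no value is clipped at nodes later than $x$. Unrolling $\overline V(z)=\one(z=y)+\delta_z+p_z^*V$ from $x$ gives
\[
\overline V(x)=G(x,y)+\sum_zG(x,z)\delta_z,
\]
so $|\overline V(x)|\le1+B/2\le B$. By backward induction no value is clipped. Taking $x=o$ gives $\nu(y)=\widetilde\nu(y)$. Finally, \eqref{eq:d1} and $\mathcal E_1$ give
\[
|n\nu(y)-m(y)|\le C\sqrt{\ell\,m(y)}\le C\sqrt{\ell/\Lambda}\;m(y)\le\epsilon\,m(y)
\]
for large $C_*$. \qed

\subsection{Proof of Lemma~\ref{lem:land}}

Write $u_L^w(x)$ for the expected sum in the statement, starting from $x$. It is zero for $x\in L$, and it cannot increase when $L$ grows.

Suppose that $w$ has total mass at most $\beta>0$, and let $\eta>0$. Put each $z$ in $L$ independently with probability $1-e^{-\kappa w(z)}$, where $\kappa=8/\eta$. Along a fixed path $z_1,z_2,\dots$, the expected mass collected before $L$ is
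\[
\sum_jw(z_j)e^{-\kappa(w(z_1)+\dots+w(z_j))}\le\int_0^\infty e^{-\kappa s}\,ds=\frac\eta8.
\]
Thus $\E u_L^w(x)\le\eta/8$ for every $x$. The set $\mathcal B=\{x:u_L^w(x)>\eta\}$ has $\E w(\mathcal B)\le\beta/8$, and $\E|L|\le8\beta/\eta$. Some outcome satisfies $8w(\mathcal B)/\beta+\eta|L|/(8\beta)\le2$, and therefore
\[
w(\mathcal B)\le\beta/4,\qquad |L|\le16\beta/\eta.
\]
Let $L'\supseteq L$. Until the chain first visits a node outside $\mathcal B$, it collects only the weight $w\one_{\mathcal B}$. From that node on, it collects at most $\eta$ in expectation before reaching $L'$. By the Markov property,
\begin{equation}\label{eq:landrec}
u_{L'}^w\le u_{L'}^{w\one_{\mathcal B}}+\eta.
\end{equation}

Starting from $w_0=w$, apply this construction to $w_j$ with $\beta_j=4^{-j}$ and $\eta_j=\gamma2^{-j-1}$. It gives sets $L_j$ and $\mathcal B_j$; put $w_{j+1}=w_j\one_{\mathcal B_j}$. Since $\cZ$ is finite, $w_j$ eventually vanishes. The union $L$ of the $L_j$ has size at most $\sum_j32\cdot2^{-j}/\gamma\le64/\gamma$. By \eqref{eq:landrec}, $u_L^w\le\sum_j\eta_j\le\gamma$. \qed

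\subsection{Proof of Lemma~\ref{lem:heavy}}

Let $\E_i$ denote integration of the $i$th main excursion against $Q_i$, with the function $V$ held fixed even if it was chosen using the data. Define
\[
A(V)=\sum_i\E_i\,\xi_i(V)_+,\qquad \|V\|_p=\sum_{z\in\cZ}|V(z)-p_zV|.
\]
Since $\E_i\xi_i(V)=0$, we have $A(-V)=A(V)=\frac12\sum_i\E_i|\xi_i(V)|$. We first show that $A(V)$ predicts the observed fluctuations uniformly in $V$. We then show that the learner can gain a comparable amount by changing its actions.

\begin{lemma}\label{lem:uniform}
It is likely that, for all $V:\cZ\to\mathbb R$,
\[
\Big|\sum_i\xi_i(V)_+-A(V)\Big|\le\epsilon A(V)+C\ell^4\|V\|_p.
\]
\end{lemma}

\begin{proof}
Condition on $\cD_1$. Let $k_*=\lceil\log_2K^2\rceil\le\ell$.

\emph{Predictable covers.} A \emph{code} of level $k\in[k_*]$ is a pair $c=(L,v)$, where $L\subseteq\cZ$, $|L|\le2^{k+7}$ and $v:L\to2^{-k-1}\mathbb Z\cap[-1,1]$. Define $V^c$ backward in time by $V^c(z)=v(z)$ on $L$ and $V^c(z)=p_zV^c$ off $L$. The set of codes depends only on $\cD_1$. For each fixed code, the values of $V^c$ later than $z_i$ are $\cF_i$-measurable. There are at most $(1+K(2^{k+2}+1))^{2^{k+7}}$ codes of level $k$. Hence there are at most $\exp(C\ell2^k)$ chains $(c_1,\dots,c_k)$ with $c_j$ of level $j$.

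By homogeneity it suffices to consider $\|V\|_p\le1$. Such a $V$ is the value function of the reward $r(z)=V(z)-p_zV$ under the Markov kernel $(p_z)$, so $|V|\le1$. Apply Lemma~\ref{lem:land} to this kernel with $w=|r|$ and $\gamma=2^{-k-1}$. Obtain $v$ by rounding $V$ toward zero on the resulting set $L$. This gives a code $c_k$. The difference $V-V^{c_k}$ is the expected reward collected before $L$ plus the expected rounding error on hitting $L$. With $V^{c_0}=0$, we thus have
\begin{equation}\label{eq:approx}
\|V-V^{c_k}\|_\infty\le2^{-k},\qquad0\le k\le k_*.
\end{equation}

\emph{Bounds for a fixed chain.} Put $b_k=12\cdot2^{-k}$ and $\tau_k=\ell b_k$. For an arbitrary chain, define
\begin{align*}
U_k&=\clip_{3\cdot2^{-k}}(V^{c_k}-V^{c_{k-1}}),&
\chi_{i,k}&=(|\xi_i(U_k)|-\tau_k)_+,\\
\psi_{i,k}&=\Big(\sum_{j\le k}\clip_{\tau_j}\xi_i(U_j)-\tau_k\Big)_+,&\psi_{i,0}&=0.
\end{align*}
These depend on the chain only through $(c_1,\dots,c_k)$. For these variables, $\E_i$ is the conditional expectation given $\cF_i$.

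By Lemma~\ref{lem:mart}(c), $\E_i\exp(|\xi_i(U_k)|/b_k)\le4$. Hence $\E_i\exp(\chi_{i,k}/b_k)\le1+4e^{-\ell}$. It follows that $\sum_i\E_i\chi_{i,k}\le1$ and $\E\exp(\sum_i\chi_{i,k}/b_k)\le2$.

Since $\tau_{k-1}=2\tau_k$, the increment $X_{i,k}=\psi_{i,k}-\psi_{i,k-1}$ lies in $[0,2\tau_k]$. Apply Markov's inequality to $\exp(\sum_i\chi_{i,k}/b_k)$, and Lemma~\ref{lem:mart}(a) with $\eta=\epsilon$ to the $X_{i,k}$, both at level $u=C\ell2^k$. A union bound shows that it is likely that, for all $k\le k_*$ and all chains,
\begin{equation}\label{eq:chain}
\sum_i\chi_{i,k}\le C\ell,\qquad
\Big|\sum_iX_{i,k}-\sum_i\E_iX_{i,k}\Big|\le\epsilon\sum_i\E_iX_{i,k}+\frac{C\ell^2}\epsilon.
\end{equation}

\emph{Summing over scales.} Given $V$, take a chain that satisfies \eqref{eq:approx}. Summing the second inequality of \eqref{eq:chain} over $k$ gives
\[
\Big|\sum_i\psi_{i,k_*}-\sum_i\E_i\psi_{i,k_*}\Big|\le\epsilon\sum_i\E_i\psi_{i,k_*}+C\ell^4.
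\]
For this chain the clipping in $U_k$ is inactive, so $\sum_kU_k=V^{c_{k_*}}$. Also $|\xi_i(V-V^{c_{k_*}})|\le2H2^{-k_*}$. For every possible excursion we therefore have
\[
|\xi_i(V)_+-\psi_{i,k_*}|\le2H2^{-k_*}+\tau_{k_*}+\sum_k\chi_{i,k}.
\]
The sum of the right side over $i\le T\le K$ is at most $C\ell^2$, and so is the sum of its $\E_i$-expectations. This proves the lemma.
\end{proof}

Let $\cP_i$ be the set of exit laws of admissible laws $Q'\le2Q_i$. It is compact and convex, and it contains $p_i$. Define the available gain $g_i(V)=\max_{q\in\cP_i}(q-p_i)V\ge0$.

\begin{lemma}\label{lem:gain}
If $\|V\|_\infty\le1$, then $A(V)\le3\ell\sum_ig_i(V)+1$.
\end{lemma}

\begin{proof}
Work under $Q_i$. Let $\sigma=\operatorname{sign}\xi_i(V)$. Let $\Sigma_j$ be the sum of the action-step increments of the Doob martingale of $\sigma$ up to step $j$, and let $\Sigma$ be its final value. By orthogonality of martingale increments,
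\[
\E_i[\Sigma\,V(e)]=\E_i[\sigma\,\xi_i(V)]=\E_i|\xi_i(V)|.
\]
Let $\Sigma'$ be the final value of $\Sigma_j$ stopped when its absolute value first exceeds $4\ell$. Then $\E_i\Sigma'=0$ and $|\Sigma'|\le4\ell+2$. Since $|\Sigma-\Sigma'|\le2H$, Lemma~\ref{lem:mart}(c) gives $\E_i|\Sigma-\Sigma'|\le8He^{-\ell}$.

Define $Q'$ by the density $dQ'/dQ_i=1+\Sigma'/(4\ell+2)\in[0,2]$. Its density process is constant across node steps. Thus $Q'$ has the same transition probabilities as $Q_i$, and it is admissible. Consequently,
\[
(4\ell+2)g_i(V)\ge\E_i[\Sigma'V(e)]\ge\E_i|\xi_i(V)|-8He^{-\ell}.
\]
Divide by two and sum over $i\le K$.
\end{proof}

\paragraph{Duality.}
Work on the events of Lemmas~\ref{lem:flow} and \ref{lem:uniform}. Let $\cP_z$ be the Minkowski average of the sets $\cP_i$ with $z_i=z$. On $\cZ$, the policies $\pi[Q']$ achieve exactly the vectors $f$ that satisfy
\[
f(y)=\one(y=o)+\sum_zf(z)q_z(y)\quad\text{for some choice of }q_z\in\cP_z.
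\]
The set $\mathcal O$ of these vectors is compact. It is also convex: to mix two of them, mix their kernels at each $z$ in proportion to the flow that each contributes at $z$. Hence
\[
\min_{f\in\mathcal O}\|\nu-f\|_\infty=\max_{\|r\|_1\le1}\Big(\langle r,\nu\rangle-\max_{f\in\mathcal O}\langle r,f\rangle\Big).
\]
Fix a maximizing $r$, and define $V(z)=r(z)+\max_{q\in\cP_z}qV$ backward in time. By dynamic programming, $V(o)=\max_{f\in\mathcal O}\langle r,f\rangle$. No node is visited twice, so $|V|\le1$. Write $g_i=g_i(V)$ and $\Gamma=\sum_ig_i$. Then
\begin{equation}\label{eq:bellman}
V(z)-p_zV=r(z)+\frac1{m(z)}\sum_{i:z_i=z}g_i,\qquad\text{so}\qquad\|V\|_p\le1+\frac\Gamma\Lambda.
\end{equation}

By \eqref{eq:nu}, $\sum_z\nu(z)V(z)=V(o)+\sum_z\nu(z)Y_zV$. Combining this with \eqref{eq:Y} and \eqref{eq:bellman} gives
\[
n\big(\langle r,\nu\rangle-V(o)\big)=\sum_i\omega_i\big(\xi_i(V)-g_i\big),\qquad
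\omega_i=\frac{n\nu(z_i)}{m(z_i)}\in[1-\epsilon,1+\epsilon].
\]
Apply Lemma~\ref{lem:uniform} to $V$ and $-V$, and then Lemma~\ref{lem:gain} and \eqref{eq:bellman}:
\begin{align*}
\sum_i\omega_i\xi_i(V)&\le(1+\epsilon)\sum_i\xi_i(V)_+-(1-\epsilon)\sum_i\xi_i(-V)_+\\
&\le4\epsilon A(V)+C\ell^4\|V\|_p
\le\frac\Gamma4+1+C\ell^4\Big(1+\frac\Gamma\Lambda\Big).
\end{align*}
For large $C_*$, the right side is at most $\Gamma/2+C\ell^4$. Since $\sum_i\omega_ig_i\ge\Gamma/2$, we conclude that $\langle r,\nu\rangle-V(o)\le C\ell^4/n$. \qed

\subsection{Proof of Lemma~\ref{lem:light}}

The bound on $f^*(x)$ is part of $\mathcal E_1$. For a light node $x$, let $X_i(x)$ indicate that the $i$th main excursion visits $x$, and let $\beta_i(x)=\E[X_i(x)\mid\cF_i]$. On the events of Lemmas~\ref{lem:flow} and \ref{lem:heavy}, $nf^{\hpi}(z)\le2m(z)$ for all $z\in\cZ$, provided $C_*$ is large. Since $Q_i'\le2Q_i$,
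\begin{equation}\label{eq:light}
f^{\hpi}(x)=\sum_i\frac{f^{\hpi}(z_i)}{m(z_i)}\,Q_i'(\text{visit }x)\le\frac4n\sum_i\beta_i(x).
\end{equation}
We bound the last sum using two union bounds, each weighted so that the number of states does not enter.

First condition on $(\pi^*,\cD_1)$ in $\mathcal E_1$. The $X_i(x)$ are independent. Every visit to $x$ belongs to exactly one excursion, and $m(z)\le2nf^*(z)$. Their means therefore sum to at most $\mu_x:=2nf^*(x)\le4\Lambda$. With $j=32\Lambda$,
\[
\Pr\Big(\sum_iX_i(x)\ge j\Big)\le(e\mu_x/j)^j\le\mu_x(e/8)^{j-1}\le\mu_xe^{-\ell}.
\]
Since $\sum_x\mu_x\le K$, it is likely that $\sum_iX_i(x)\le32\Lambda$ for all light $x$.

Next condition only on $\cD_1$. Let $\iota(x)$ be the first $i$ with $\sum_{i'\le i}\beta_{i'}(x)\ge1$, if there is one. The event $\iota(x)=i$ belongs to $\cF_i$. Given this event, Lemma~\ref{lem:mart}(a) applies to the indices from $i$ on. With $\eta=1/2$ and $u=\ell$, it gives
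\[
\sum_i\beta_i(x)\le1+2\sum_iX_i(x)+4\ell
\]
except with conditional probability $2e^{-\ell}$. The inequality is trivial if $\iota(x)$ does not exist. Since $\sum_x\sum_i\beta_i(x)\le TH\le K^2$, the index $\iota(x)$ exists for at most $K^2$ nodes. The total failure probability is thus at most $2K^2e^{-\ell}$.

It is therefore likely that $\sum_i\beta_i(x)\le C\Lambda$ for all light $x$. Inequality \eqref{eq:light} completes the proof. \qed

\end{document}
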